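# The Exact Range of the Viscosity Constants in a Relaxed Alternating CQ Algorithm for the Split Equality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Wang proved that a viscosity relaxed alternating CQ algorithm converges strongly when its two viscosity mappings have Lipschitz constants $\beta_1,\beta_2<1/\sqrt2$. Keeping their other assumptions, we determine, for every pair of operators $A,B$, all pairs $(\beta_1,\beta_2)$ for which their conclusion holds. One of the mappings may be expansive: for $A=B=I$ the exact condition is $\beta_1+\beta_2<2$. Outside the exact range, some affine viscosity mappings produce unbounded iterates. A second threshold appears on the boundary of the range. There, if $(x,y)\mapsto Ax-By$ has closed range and $\beta_1,\beta_2\neq1$, weak convergence holds for all problems with Lipschitzian constraint functions, a Slater point and a solvable limiting variational inequality if and only if the viscosity weights are square summable.

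**Keywords.** Alternating CQ algorithm; Expansive mapping; Split equality problem; Viscosity approximation method.

## 1. Introduction

Let $H_1,H_2,H_3$ be nonzero real Hilbert spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, and let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets. The split equality problem (SEP) of Moudafi [10] asks for a point of

$$\Omega=\{(x,y)\in C\times Q: Ax=By\}.\tag{1.1}$$

His alternating CQ algorithm is

$$\begin{cases}x_{n+1}=P_C(x_n-\gamma_nA^*(Ax_n-By_n)),\\ y_{n+1}=P_Q(y_n+\gamma_nB^*(Ax_{n+1}-By_n)).\end{cases}$$

For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$ of convex functions, Moudafi [9] replaced $C$ and $Q$ by the half-spaces

$$\begin{aligned}C_n&=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},&\xi_n&\in\partial c(x_n),\\ Q_n&=\{y:q(y_n)+\langle\eta_n,y-y_n\rangle\le0\},&\eta_n&\in\partial q(y_n).\end{aligned}\tag{1.2}$$

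Both methods converge weakly for suitable step sizes; see also [15]. Gao and Liu [5] obtained strong convergence by attaching a fixed anchor to each variable.

In 2022, Zhang, Zhang and Wang [16] replaced the two anchors by mappings $f_1$ and $f_2$, in the manner of Moudafi's viscosity method [8]. Their scheme is Algorithm 3.1 below. They showed that, if the Lipschitz constants $\beta_1,\beta_2$ of $f_1,f_2$ are smaller than $1/\sqrt2$, then the iterates converge strongly to the unique solution $(x^*,y^*)\in\Omega$ of the variational inequality problem (VIP)

$$\langle x^*-f_1(x^*),x-x^*\rangle+\langle y^*-f_2(y^*),y-y^*\rangle\ge0,\qquad\forall(x,y)\in\Omega.\tag{1.3}$$

How far can the assumption on $(\beta_1,\beta_2)$ be weakened? One expects that $1/\sqrt2$ can be replaced by $1$, as in Maingé's theorem for quasi-nonexpansive mappings [6]. Related methods treat strongly monotone operators [14] and, under additional conditions, nonexpansive viscosity mappings [7] or monotone operators [2]. These results need monotonicity on a set that contains the iterates. When $\beta_1>1$, the operator $(I-f_1,I-f_2)$ need not be monotone even on $C\times Q$.

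We show that the exact range depends on $A$ and $B$ through just two numbers. Suppose that $(x,y)\mapsto Ax-By$ is not bounded below, as is the case whenever $Ax=By$ has a nonzero solution. Put

$$\kappa_1=\lim_{\delta\downarrow0}\ \sup\Big\{\frac{\|x\|}{\|y\|}:\ \|x\|^2+\|y\|^2=1,\ \|Ax-By\|\le\delta\Big\}\in[0,\infty],\tag{1.4}$$

and define $\kappa_2$ in the same way with $\|y\|/\|x\|$. By Theorem 3.2, the conclusion of [16] holds for all consistent constraints and all mappings with constants $\beta_1,\beta_2$ if and only if

$$\kappa_1^2\beta_1+\beta_2<\kappa_1^2+1\qquad\text{and}\qquad\beta_1+\kappa_2^2\beta_2<1+\kappa_2^2.\tag{1.5}$$

When $\kappa_i=\infty$, the $i$-th inequality means $\beta_i<1$. For $\kappa_1,\kappa_2>0$, the range is the interior of the convex hull of $(0,0)$, $(1+\kappa_1^{-2},0)$, $(1,1)$ and $(0,1+\kappa_2^{-2})$. If $(x,y)\mapsto Ax-By$ is bounded below, every pair is allowed.

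Theorem 3.4 concerns the boundary of this range, when $(x,y)\mapsto Ax-By$ has closed range and $\beta_1,\beta_2\ne1$. For problems with Lipschitzian $c,q$, a Slater point and a solvable VIP, it shows that the viscosity weights $\alpha_n$ guarantee weak convergence exactly when $\sum\alpha_n^2<\infty$. Theorem 3.5 gives the exact range for a single finite-dimensional problem with Lipschitzian $c,q$.

The idea that a penalty for a linear constraint can restore positivity goes back to the lemma of Finsler and Debreu; see [4]. It underlies Rockafellar's elicitable monotonicity [12], which he used in a resolvent method with a sufficiently large elicitation parameter; see [1] for recent splitting methods for nonmonotone operators. In Algorithm 3.1 the vanishing weights supply this parameter automatically. The Lyapunov function that we use comes from [10, 16]. To our knowledge, the characterization (1.5) and the threshold on its boundary are new.

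## 2. Preliminaries

We work in the product Hilbert space $H=H_1\times H_2$ and write its points as $z=(x,y)$. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, the metric projection onto a closed convex set $D$ by $P_D$, and $\max\{t,0\}$ by $t_+$. For $\beta_1,\beta_2>0$ put

$$Gz=Ax-By,\quad N=\ker G,\quad\Lambda z=((1-\beta_1)x,(1-\beta_2)y),\quad E(z)=\langle\Lambda z,z\rangle.$$

The letter $K$ denotes a positive constant that may change from line to line and does not depend on the indices $n,k,m$.

**Definition 2.1.** A linear operator $T$ is *bounded below* if $\inf_{\|z\|=1}\|Tz\|>0$. A *null sequence* is a sequence of unit vectors $v_k\in H$ with $Gv_k\to0$.

**Definition 2.2.** The *effective constant* of $(\beta_1,\beta_2)$ is

$$\omega=\inf_{M>0}\ \sup_{\|z\|=1}\big(\beta_1\|x\|^2+\beta_2\|y\|^2-M\|Gz\|^2\big)\in[-\infty,\infty).$$

Thus, for each $t>\omega$, there is $M>0$ such that

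$$E(z)+M\|Gz\|^2\ge(1-t)\|z\|^2,\qquad\forall z\in H.\tag{2.1}$$

If $G$ is bounded below, then $\omega=-\infty$. In all other cases, the next lemma shows that $\omega<1$ is equivalent to (1.5).

**Lemma 2.3.** *Suppose that $G$ is not bounded below.*

(i) *$\omega$ is the largest limit of $\beta_1\|x_k\|^2+\beta_2\|y_k\|^2$ along null sequences $(x_k,y_k)$, and*

$$\omega=\max\Big\{\frac{\kappa_1^2\beta_1+\beta_2}{\kappa_1^2+1},\ \frac{\beta_1+\kappa_2^2\beta_2}{1+\kappa_2^2}\Big\},$$

*where the $i$-th fraction means $\beta_i$ if $\kappa_i=\infty$.*

(ii) *$\kappa_1<\infty$ if and only if $A$ is bounded below. The same holds for $\kappa_2$ and $B$.*

(iii) *If $G$ has closed range, one may take $\delta=0$ in (1.4), and $\inf\{E(v):v\in N,\ \|v\|=1\}=1-\omega$.*

*Proof.* (i) For each $M$, the supremum in Definition 2.2 is at least every limit along a null sequence. Hence $\omega$ is finite and bounds all these limits. Choose unit vectors $(x_k,y_k)$ with

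$$\beta_1\|x_k\|^2+\beta_2\|y_k\|^2-k\|G(x_k,y_k)\|^2\ge\omega-1/k.$$

They form a null sequence along which the limit is $\omega$. So $\omega$ is the maximum of $t\beta_1+(1-t)\beta_2$ over all limits $t=\lim\|x_k\|^2$ along null sequences. These $t$ have supremum $\kappa_1^2/(1+\kappa_1^2)$ and infimum $1/(1+\kappa_2^2)$, which gives the formula.

(ii) If $A$ is not bounded below, there is a null sequence $(x_k,0)$, so $\kappa_1=\infty$. If $\|Ax\|\ge a\|x\|$ with $a>0$, then $a\|x\|\le\|B\|\|y\|+\|Gz\|$, so $\kappa_1\le\|B\|/a$.

(iii) Closedness of the range gives $\|z-P_Nz\|\le K\|Gz\|$. Hence the distance from a null sequence to the unit sphere of $N$ tends to zero. □

The following facts are standard. For (i) and (ii), see [13] and [3]. Parts (iii) and (iv) follow by summation by parts.

**Lemma 2.4.** *Let $t_n,b_n,\varepsilon_n,\delta\ge0$.*

(i) *If $t_{n+1}\le(1-\varepsilon_n)t_n+\varepsilon_n\delta$ and $\varepsilon_n\le1$ for large $n$, and $\sum\varepsilon_n=\infty$, then $\limsup t_n\le\delta$.*

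(ii) *If $t_{n+1}\le(1+\varepsilon_n)t_n-b_n+\varepsilon_n$ and $\sum\varepsilon_n<\infty$, then $\{t_n\}$ converges and $\sum b_n<\infty$.*

(iii) *If $t_{n+1}\le t_n-b_n+\varepsilon_n$ and $\alpha_n>0$ is non-increasing, then $\sum_{n<m}\alpha_nb_n\le\alpha_0t_0+\sum_{n<m}\alpha_n\varepsilon_n$.*

(iv) *If $z_n,p_n\in H$ and $\|z_n\|\le R$, then*

$$\Big|\sum_{n<m}\langle z_{n+1}-z_n,p_n\rangle\Big|\le R\Big(2\sup_n\|p_n\|+\sum_n\|p_{n+1}-p_n\|\Big).$$

**Lemma 2.5.** [3] *Let $\Omega\subset H$ be nonempty, closed and convex. Let $F:H\to H$ be Lipschitzian and strongly monotone on $\Omega$, that is, $\langle Fz-Fz',z-z'\rangle\ge\varepsilon\|z-z'\|^2$ for some $\varepsilon>0$ and all $z,z'\in\Omega$. Then exactly one $z^*\in\Omega$ satisfies $\langle Fz^*,z-z^*\rangle\ge0$ for all $z\in\Omega$.*

## 3. Main Results

We use the following assumptions.

$(c_1)$ For $i=1,2$, the mapping $f_i:H_i\to H_i$ is Lipschitzian with constant $\beta_i>0$.

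$(c_2)$ The functions $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and continuous, their subdifferentials are bounded on bounded sets, and $\Omega\ne\emptyset$.

$(c_3)$ $0<\tau<1/(2L-1)$, where $L=\max\{\|A\|^2,\|B\|^2,2\}$. The sequences $\{\alpha_n\},\{\rho_n\}\subset(0,1)$ are non-increasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

The condition on $\tau$ is equivalent to that of [16], which requires that $\tau<1/(1+L)$ and that the interval $\big(\frac{\tau L}{1-\tau L},\frac{1+\tau}{1-\tau}\big)$ be nonempty. After its intermediate variables are eliminated, the algorithm of [16] reads as follows.

**Algorithm 3.1.** Let $z_0=(x_0,y_0)\in H$ and $\lambda_n=(1-\alpha_n)(1-\rho_n)$. With $C_n,Q_n$ as in (1.2), put

$$\begin{cases}x_{n+1}=\alpha_nf_1(x_n)+(1-\alpha_n)x_n-\lambda_n\big[(1-\tau)(x_n-P_{C_n}x_n)+\tau A^*(Ax_n-By_n)\big],\\ y_{n+1}=\alpha_nf_2(y_n)+(1-\alpha_n)y_n-\lambda_n\big[(1-\tau)(y_n-P_{Q_n}y_n)-\tau B^*(Ax_{n+1}-By_n)\big].\end{cases}$$

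Write $z_n=(x_n,y_n)$ and $Fz=(x-f_1(x),y-f_2(y))$. By $(c_1)$, $F$ is Lipschitzian and

$$\langle Fz-Fz',z-z'\rangle\ge E(z-z').\tag{3.1}$$

Define the residual $r_n\ge0$ and the norms $\|\cdot\|_n$ by

$$r_n^2=\|x_n-P_{C_n}x_n\|^2+\|y_n-P_{Q_n}y_n\|^2+\|Gz_n\|^2,\qquad\|z\|_n^2=\|z\|^2-\tau\lambda_n\|Ax\|^2.$$

Since $\lambda_n$ is non-decreasing and $\tau L<2/3$, we have $\frac13\|z\|^2\le\|z\|_{n+1}^2\le\|z\|_n^2\le\|z\|^2$.

When $c\equiv q\equiv-1$, the projections are identities and $\Omega=N$. With $s_n=\tau\lambda_n$ and $J(x,y)=(0,B^*Ax)$, the algorithm then becomes

$$(I-s_nJ)(z_{n+1}-z_n)=-\alpha_nFz_n-s_nG^*Gz_n.\tag{3.2}$$

**Theorem 3.2.** *Fix $A$, $B$, constants $\beta_1,\beta_2>0$ and parameters satisfying $(c_3)$.*

(i) *Let $\omega<1$. Under $(c_1)$ and $(c_2)$, the VIP (1.3) has a unique solution $z^*$, and every sequence generated by Algorithm 3.1 converges strongly to $z^*$.*

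(ii) *Let $\omega\ge1$. Take $c\equiv q\equiv-1$, $z_0=0$ and $f_i=(\beta_i/\omega)I+u_i$, so that $(c_1)$ and $(c_2)$ hold. Then $\{z_n\}$ is unbounded for every $u=(u_1,u_2)$ in a dense $G_\delta$ subset of $H$.*

*Proof.* The first three steps do not depend on the value of $\omega$, and they will be used again later.

**Step 1.** There is $\sigma>0$ such that, for all $w\in\Omega$ and all $n$,

$$\|z_{n+1}-w\|_{n+1}^2\le\|z_n-w\|_n^2-\sigma r_n^2-2\alpha_n\langle Fz_n,z_n-w\rangle+\sigma^{-1}\alpha_n^2\|Fz_n\|^2.\tag{3.3}$$

Put $a=x_n-P_{C_n}x_n$, $b=y_n-P_{Q_n}y_n$, $g=Ax_n-By_n$ and $g'=Ax_{n+1}-By_n$. Then $z_{n+1}=z_n-\alpha_nFz_n-\lambda_nd$, where

$$d=\big((1-\tau)a+\tau A^*g,\ (1-\tau)b-\tau B^*g'\big).$$

Write $z_n-w=(X,Y)$ and $z_{n+1}-w=(X',Y')$. Since $C\subset C_n$ and $Q\subset Q_n$, we have $\langle a,X\rangle\ge\|a\|^2$ and $\langle b,Y\rangle\ge\|b\|^2$. Since $g=AX-BY$ and $g'=AX'-BY$,

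$$2\langle AX,g\rangle-2\langle BY,g'\rangle=\|g\|^2+\|g'\|^2+\|AX\|^2-\|AX'\|^2.$$

With $W=2(1-\tau)(\|a\|^2+\|b\|^2)+\tau(\|g\|^2+\|g'\|^2)$, it follows that

$$2\langle d,z_n-w\rangle\ge W+\tau\|AX\|^2-\tau\|AX'\|^2.$$

The Cauchy–Schwarz inequality gives $\|d\|^2\le\theta^2W$, where $\theta=\big(\frac{1-\tau}2+\tau L\big)^{1/2}$, and $\theta<1$ by $(c_3)$. Therefore

$$\|\lambda_nd+\alpha_nFz_n\|^2\le\frac{\lambda_n^2\|d\|^2}{\theta}+\frac{\alpha_n^2\|Fz_n\|^2}{1-\theta}\le\theta\lambda_nW+\frac{\alpha_n^2\|Fz_n\|^2}{1-\theta}.$$

Expanding $\|z_{n+1}-w\|^2$, we obtain

$$\|z_{n+1}-w\|_n^2\le\|z_n-w\|_n^2-(1-\theta)\lambda_nW-2\alpha_n\langle Fz_n,z_n-w\rangle+\frac{\alpha_n^2\|Fz_n\|^2}{1-\theta}.$$

As $W\ge\tau r_n^2$, this proves (3.3) with $\sigma=(1-\theta)\lambda_0\tau$.

**Step 2.** If $z_{n_k}\rightharpoonup\bar z$ and $r_{n_k}\to0$, then $\bar z\in\Omega$.

Since $P_{C_n}x_n\in C_n$ and $P_{Q_n}y_n\in Q_n$, (1.2) yields

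$$c(x_n)_+\le\|\xi_n\|r_n,\qquad q(y_n)_+\le\|\eta_n\|r_n.\tag{3.4}$$

The subgradients are bounded along the subsequence. By weak lower semicontinuity, $\bar z\in C\times Q$. Moreover $G\bar z=0$, because $Gz_{n_k}\to0$.

**Step 3.** Let $z^*\in\Omega$ and $\varepsilon>0$, and put $\chi_n=\langle Fz_n,z_n-z^*\rangle-\varepsilon\|z_n-z^*\|^2$. We show that $z_n\to z^*$ under the following two conditions.

(a) For some $M>0$, $\chi_n\ge-Mr_n^2-M$ for all $n$.

(b) $\liminf\chi_{n_k}\ge0$ whenever $\{z_{n_k}\}$ is a bounded subsequence with $r_{n_k}\to0$.

Put $\Gamma_n=\|z_n-z^*\|_n^2$. Suppose that, for some $M,\delta>0$,

$$\chi_n\ge-Mr_n^2-\delta\quad\text{for all large }n.\tag{3.5}$$

We have $\|Fz_n\|^2\le K(1+\|z_n-z^*\|^2)$. For large $n$ we also have $2M\alpha_n\le\sigma$ and $K\alpha_n/\sigma\le\min\{\varepsilon,\delta\}$. Then (3.3) gives

$$\Gamma_{n+1}\le(1-\varepsilon\alpha_n)\Gamma_n+3\delta\alpha_n,$$

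and Lemma 2.4(i) shows that $\limsup\Gamma_n\le3\delta/\varepsilon$. In particular, (a) implies that $\{z_n\}$ and $\{\chi_n\}$ are bounded.

Now let $\delta>0$ be arbitrary. If (3.5) failed for every $M$, some subsequence would satisfy $\chi_{n_k}<-kr_{n_k}^2-\delta$. Then $r_{n_k}\to0$, which contradicts (b). Hence $\Gamma_n\to0$.

**Step 4.** We prove (i).

By (2.1), there are $\varepsilon,M>0$ with $E(z)+M\|Gz\|^2\ge2\varepsilon\|z\|^2$ on $H$. By (3.1), $F$ is strongly monotone on $\Omega\subset N$. Lemma 2.5 gives a unique solution $z^*$, and

$$\chi_n\ge\varepsilon\|z_n-z^*\|^2+\langle Fz^*,z_n-z^*\rangle-Mr_n^2.$$

The sum of the first two terms is at least $-\|Fz^*\|^2/(4\varepsilon)$, so (a) holds. For a subsequence as in (b), all weak cluster points lie in $\Omega$ by Step 2. Hence $\liminf\langle Fz^*,z_{n_k}-z^*\rangle\ge0$, and (b) holds. Step 3 gives $z_n\to z^*$.

**Step 5.** We prove (ii).

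By Lemma 2.3(i), $\omega$ is positively homogeneous in $(\beta_1,\beta_2)$. Replacing $\beta_i$ by $\beta_i/\omega$, we may assume that $\omega=1$ and $Fz=\Lambda z-u$. Each $z_n$ is then a bounded linear function of $u$. By the Banach–Steinhaus theorem, it suffices to prove that the norms of these linear maps are unbounded. Suppose that they are all at most $R$.

Choose a null sequence $\{v_k\}$ with $E(v_k)\to0$, and run the algorithm with $u=v_k$. Then $\|z_n\|\le R$ for all $n$ and $k$. Inequality (3.3) with $w=0$ and Lemma 2.4(iii) give

$$\sum_{n<m}\alpha_n\|Gz_n\|^2\le K\sum_{n<m}\alpha_n^2.\tag{3.6}$$

Take the inner product of (3.2) with $v_k$ and sum over $n<m$. Since $s_n$ is monotone and $s_n\|J\|\le1$, Lemma 2.4(iv) yields

$$\sum_{n<m}\alpha_n\le5R+\sum_{n<m}\alpha_n\langle\Lambda z_n,v_k\rangle+mR\|G\|\|Gv_k\|.\tag{3.7}$$

Fix $\varepsilon\in(0,1)$. By (2.1), the operator $S=\Lambda+\varepsilon^2I+MG^*G$ is positive semidefinite for some $M>0$. Hence

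$$2\langle Sz,v_k\rangle\le\varepsilon\langle Sz,z\rangle+\varepsilon^{-1}\langle Sv_k,v_k\rangle.$$

Here $\langle Sv_k,v_k\rangle\to\varepsilon^2$, and $\langle Sz,z\rangle\le2R^2+M\|Gz\|^2$ for $\|z\|\le R$. Consequently,

$$\langle\Lambda z,v_k\rangle\le\varepsilon(R+1)^2+M\|Gz\|^2+o(1)\qquad(k\to\infty),$$

uniformly for $\|z\|\le R$. Insert this into (3.7), use (3.6), and let $k\to\infty$ with $m$ fixed. We find

$$\big(1-\varepsilon(R+1)^2\big)\sum_{n<m}\alpha_n\le5R+MK\sum_{n<m}\alpha_n^2.$$

As $m\to\infty$, the right side is $o\big(\sum_{n<m}\alpha_n\big)$. This is impossible when $\varepsilon<(R+1)^{-2}$. □

Call $(\beta_1,\beta_2)$ *admissible* for $A,B$ if the conclusion of Theorem 3.2(i) holds for all data satisfying $(c_1)$ and $(c_2)$. By the theorem, this property does not depend on the parameters in $(c_3)$.

**Corollary 3.3.**

(i) *If neither $A$ nor $B$ is bounded below, the admissible pairs are exactly those with $\beta_1,\beta_2<1$.*

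(ii) *A pair $(1,\beta_2)$ with $\beta_2<1$ is admissible if and only if $A$ is bounded below. In that case one may take $f_1=I$, and the single contraction $f_2$ makes both variables converge strongly.*

(iii) *For the split feasibility problem, where $B=I$, put $a=\inf_{\|x\|=1}\|Ax\|$. The admissible pairs are exactly those with*

$$\beta_1+a^2\beta_2<1+a^2,\qquad\beta_1+\|A\|^2\beta_2<1+\|A\|^2.$$

*For $A=B=I$, this means $\beta_1+\beta_2<2$.*

*Proof.* If $G$ is bounded below, so are $A$ and $B$, and every pair is admissible. Otherwise, (i) and (ii) follow from Lemma 2.3(i) and (ii). In (iii), $G$ is onto and $N$ is the graph of $A$. Lemma 2.3(iii) then gives $\kappa_1=1/a$ and $\kappa_2=\|A\|$. □

On the boundary $\omega=1$, the VIP may have no solution or many. We now ask whether the algorithm finds a solution when one exists. Data satisfying $(c_1)$ and $(c_2)$ will be called *regular* if

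- $c$ and $q$ are Lipschitzian;
- some $z^\circ=(x^\circ,y^\circ)\in N$ satisfies $c(x^\circ)<0$ and $q(y^\circ)<0$;
- the VIP (1.3) has a solution.

**Theorem 3.4.** *Suppose that $G$ has closed range, $\omega=1$, and $(c_3)$ holds.*

(i) *If $\sum\alpha_n^2<\infty$, then, for all regular data, every sequence generated by Algorithm 3.1 converges weakly to a solution of (1.3).*

(ii) *If $\sum\alpha_n^2=\infty$ and $\beta_1,\beta_2\neq1$, then there are regular data, with $c\equiv q\equiv-1$, for which $\{z_n\}$ is unbounded for every initial point.*

*Proof.* By Lemma 2.3(iii), $E\ge0$ on $N$. Write $F=\Lambda+\Psi$, where $\Psi z=(\beta_1x-f_1(x),\beta_2y-f_2(y))$, and put $\beta=\max\{\beta_1,\beta_2\}$. Squaring the Lipschitz inequalities in $(c_1)$ gives

$$\|\Psi z-\Psi z'\|^2\le2\beta\langle\Psi z-\Psi z',z-z'\rangle.\tag{3.8}$$

For regular data and a solution $w$ of (1.3), define

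$$\Theta_w(z)=E(P_N(z-w))+\frac1{2\beta}\|\Psi z-\Psi w\|^2+\langle Fw,z-w\rangle_+.$$

All three terms are nonnegative.

**Step 1.** With $\Gamma_n=\|z_n-w\|_n^2$, we have

$$\Gamma_{n+1}\le\Gamma_n-\frac\sigma2r_n^2-2\alpha_n\Theta_w(z_n)+K\alpha_n^2(1+\Gamma_n).\tag{3.9}$$

Put $\varphi(z)=\max\{c(x),q(y)\}$ and $s=-\varphi(z^\circ)>0$. If $z\in N$ and $t=\varphi(z)_+$, then $(sz+tz^\circ)/(s+t)\in\Omega$ by convexity. Since $w$ solves the VIP, this gives

$$\langle Fw,z-w\rangle\ge-K\varphi(z)_+,\qquad z\in N.$$

Apply this inequality to $P_Nz_n$. We have $\|z_n-P_Nz_n\|\le Kr_n$. By (3.4) and the Lipschitz continuity of $c$ and $q$, also $\varphi(P_Nz_n)_+\le Kr_n$. Hence $\langle Fw,z_n-w\rangle\ge-Kr_n$. Furthermore,

$$|E(z_n-w)-E(P_N(z_n-w))|\le K\|z_n-w\|r_n.$$

Together with (3.8), these estimates yield

$$\langle Fz_n,z_n-w\rangle\ge\Theta_w(z_n)-K(1+\|z_n-w\|)r_n.$$

Now (3.9) follows from (3.3) and Young's inequality.

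**Step 2.** If $z_{n_k}\rightharpoonup\bar z$, $r_{n_k}\to0$ and $\Theta_w(z_{n_k})\to0$, then $\bar z$ solves (1.3).

We already know that $\bar z\in\Omega$. The nonnegative quadratic form $E\circ P_N$ is weakly lower semicontinuous, so $E(\bar z-w)=0$. The Cauchy–Schwarz inequality for $E$ on $N$ then gives $\Lambda(\bar z-w)\perp N$. Next, $\Psi z_{n_k}\to\Psi w$, and (3.8) applied to $z_{n_k}$ and $\bar z$ shows that $\Psi\bar z=\Psi w$. Thus $F\bar z-Fw\perp N$. Finally, $\langle Fw,\bar z-w\rangle\le0$. For $z\in\Omega$ we conclude that

$$\langle F\bar z,z-\bar z\rangle=\langle Fw,z-w\rangle-\langle Fw,\bar z-w\rangle\ge0.$$

**Step 3.** We prove (i).

Let $|z|=\lim_n\|z\|_n$, which is an equivalent Hilbert norm. By (3.9) and Lemma 2.4(ii), $\{z_n\}$ is bounded and $r_n\to0$. Moreover, for every solution $w$, the sequence $|z_n-w|$ converges and $\sum\alpha_n\Theta_w(z_n)<\infty$.

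Fix one solution $w$, and choose positive $\delta_n\to0$ with $\sum\alpha_n\Theta_w(z_n)/\delta_n<\infty$. Let $\mathcal I=\{n:\Theta_w(z_n)\le\delta_n\}$. Then $\sum_{n\notin\mathcal I}\alpha_n<\infty$, so $\mathcal I$ is infinite. By Step 2, all weak cluster points of $\{z_n\}_{n\in\mathcal I}$ are solutions.

There is only one such point, by Opial's argument [11]. Indeed, if $w'$ and $w''$ are two of them, the convergent sequence $|z_n-w'|^2-|z_n-w''|^2$ has both $|w'-w''|^2$ and $-|w'-w''|^2$ as cluster values. Thus $z_n\rightharpoonup\bar z$ along $\mathcal I$, where $\bar z$ is a solution. Put $\ell=\lim|z_n-\bar z|^2$.

Now let $z_{n_k}\rightharpoonup z'$ be any weakly convergent subsequence. Since $r_n\to0$, we have $z'\in\Omega$. Let $m_k$ be the first element of $\mathcal I$ with $m_k\ge n_k$. Then $\sum_{n_k\le n<m_k}\alpha_n\to0$, so (3.3) with $w=z'$ gives

$$|z_{m_k}-z'|^2\le|z_{n_k}-z'|^2+o(1).$$

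The left side tends to $\ell+|\bar z-z'|^2$, and the right side tends to $\ell-|\bar z-z'|^2$. Hence $z'=\bar z$, which proves (i).

**Step 4.** We construct the data for (ii).

Since $\omega=1$ lies between $\beta_1$ and $\beta_2$, one constant exceeds $1$ and the other is smaller than $1$. We treat the case $\beta_1>1>\beta_2$. In the opposite case, interchange the two components in the construction. The rest of the proof is unaffected, since it uses only (3.9), (3.2) and the boundedness of $J$.

Put $\Sigma_m=\sum_{n<m}\alpha_n^2$. Since $\Sigma_m\to\infty$ and $\alpha_n\to0$, there are positive integers $m_k$, $k\ge1$, such that

$$1+\sum_{n<m_k}\alpha_n^3\le16^{-k}\Sigma_{m_k}.\tag{3.10}$$

The operator $T=P_N\Lambda|_N$ is self-adjoint and positive semidefinite, and $0$ belongs to its spectrum by Lemma 2.3(iii). Since $G^*G$ is boundedly invertible on $N^\perp$, the equation

$$G^*Gh(v)=\Lambda v-Tv$$

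defines a bounded linear map $h:N\to N^\perp$. Let $b=\min_i|1-\beta_i|>0$. We choose unit vectors $v_k\in N$ such that, with $h_k=h(v_k)$,

$$\|Tv_k\|\le\min\{b/2,1/m_k\},\qquad\langle Gh_j,Gh_k\rangle\ge0\quad\text{for all }j,k.\tag{3.11}$$

If $0$ is an eigenvalue of $T$, take all $v_k$ equal to one unit eigenvector. Otherwise, the spectral subspace of $T$ for $[0,\delta]$ is infinite-dimensional for every $\delta>0$. We can then choose the $v_k$ successively in such subspaces, subject to the finitely many linear conditions $\langle Gh_j,Gh(v_k)\rangle=0$, $j<k$.

In both cases $\|G^*Gh_k\|\ge b/2$. Hence $\|Gh_k\|^2\ge\gamma$ for some $\gamma>0$ independent of $k$.

Because $E\ge0$ on $N$ and $\beta_1>1$, we have $\|z\|\le K\|y\|$ for $z=(x,y)\in N$. By the Hahn–Banach and Riesz theorems, there are $p_k\in H_2$ with $\|p_k\|\le K$ and $\langle\Lambda z,h_k\rangle=\langle y,p_k\rangle$ for $z\in N$. It follows that

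$$|\langle\Lambda z,h_k\rangle-\langle y,p_k\rangle|\le K\|Gz\|,\qquad\forall z\in H.\tag{3.12}$$

Define

$$D=\{y\in H_2:\langle y,p_k\rangle\ge0\text{ for all }k\},\qquad u=(u_1,u_2)=\sum_{k\ge1}2^{-k}G^*Gh_k\in N^\perp,$$

$$f_1(x)=\beta_1x-u_1,\qquad f_2(y)=\beta_2P_Dy-u_2,\qquad c\equiv q\equiv-1.$$

Then $F0=u\perp N=\Omega$, so $0$ solves (1.3) and the data are regular. The closed convex cone $D$ contains the second component of every $v_j$, because $\langle\Lambda v_j,h_k\rangle=\langle Gh_j,Gh_k\rangle\ge0$.

**Step 5.** For these data, $\{z_n\}$ is unbounded.

Suppose that it is bounded. Put $\psi_n=(0,\beta_2(y_n-P_Dy_n))$, so that $Fz_n=\Lambda z_n+\psi_n+u$. By (3.11), $\langle u,h_k\rangle\ge2^{-k}\gamma$. Using (3.12) and $\langle P_Dy_n,p_k\rangle\ge0$, we get

$$\langle Fz_n,h_k\rangle\ge2^{-k}\gamma-K(r_n+\|\psi_n\|).\tag{3.13}$$

Since $\Theta_0(z_n)\ge\|\psi_n\|^2/(2\beta)$, inequality (3.9) with $w=0$ and Lemma 2.4(iii) yield

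$$\sum_{n<m}\alpha_n^2(r_n^2+\|\psi_n\|^2)\le K\Big(1+\sum_{n<m}\alpha_n^3\Big).$$

By the Cauchy–Schwarz inequality and (3.10), $\sum_{n<m_k}\alpha_n^2(r_n+\|\psi_n\|)\le K4^{-k}\Sigma_{m_k}$. As $s_0\le s_n\le1$ and $\Sigma_{m_k}\ge16^k$, (3.13) now implies

$$\sum_{n<m_k}\frac{\alpha_n^2}{s_n}\langle Fz_n,h_k\rangle\ge(2^{-k}\gamma-K4^{-k})\Sigma_{m_k}\longrightarrow\infty.\tag{3.14}$$

We next bound the same sum from above. The vector $y_n-P_Dy_n$ lies in the polar cone of $D$, so $\langle\psi_n,v_k\rangle\le0$. Also $\langle u,v_k\rangle=0$ and $Gv_k=0$. Put $\Delta_n=(I-s_nJ)(z_{n+1}-z_n)$. Taking the inner products of (3.2) with $v_k$ and with $h_k$, we obtain

$$\begin{aligned}\langle\Delta_n,v_k\rangle&\ge-\alpha_n\langle Gz_n,Gh_k\rangle-\alpha_n\langle z_n,Tv_k\rangle,\\ \langle\Delta_n,h_k\rangle&=-\alpha_n\langle Fz_n,h_k\rangle-s_n\langle Gz_n,Gh_k\rangle.\end{aligned}$$

Eliminating $\langle Gz_n,Gh_k\rangle$ and using (3.11) gives

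$$\frac{\alpha_n^2}{s_n}\langle Fz_n,h_k\rangle\le\Big\langle z_{n+1}-z_n,\ v_k-s_nJ^*v_k-\frac{\alpha_n}{s_n}h_k+\alpha_nJ^*h_k\Big\rangle+\frac{\|z_n\|}{m_k}.$$

The sequences $s_n$, $\alpha_n/s_n$ and $\alpha_n$ are monotone and bounded, and $v_k,h_k$ are bounded. By Lemma 2.4(iv), the sum of the right side over $n<m_k$ is bounded independently of $k$. This contradicts (3.14). □

For example, let $A=B=I$, $(\beta_1,\beta_2)=(3/2,1/2)$ and $\alpha_n=(n+2)^{-p}$ with $0<p\le1$. Weak convergence for all regular data holds exactly when $p>1/2$. In finite dimensions the convergence in Theorem 3.4(i) is strong. We do not claim strong convergence on the boundary in infinite dimensions.

So far the constraints have been arbitrary. For one fixed problem the range can be larger.

**Theorem 3.5.** *Let $H_1,H_2$ be finite-dimensional. Fix $\beta_1,\beta_2>0$ and a problem satisfying $(c_2)$ with Lipschitzian $c,q$, and assume $(c_3)$. The following are equivalent.*

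(i) *For all $f_1,f_2$ satisfying $(c_1)$, the VIP (1.3) has a unique solution, and every sequence generated by Algorithm 3.1 converges to it.*

(ii) *$E(z-z')>0$ for all distinct $z,z'\in\Omega$.*

*Proof.* Let $V$ be the linear span of $\Omega-\Omega$. Since $\Omega-\Omega$ is convex and symmetric, its positive multiples fill $V$. Thus (ii) says that $E$ is positive definite on $V$.

**Step 1.** (ii) implies (i).

Choose $\varepsilon>0$ with $E\ge2\varepsilon\|\cdot\|^2$ on $V$. By (3.1) and Lemma 2.5, the VIP has a unique solution $z^*$. We check conditions (a) and (b) from the proof of Theorem 3.2. A subsequence as in (b) has all its cluster points $\bar z$ in $\Omega$, and there $\langle F\bar z,\bar z-z^*\rangle\ge2\varepsilon\|\bar z-z^*\|^2$. So (b) follows by compactness.

If (a) fails, there are indices $n_k$ with $\chi_{n_k}<-kr_{n_k}^2-k$. Put $e_k=z_{n_k}-z^*$. Since $\chi_{n_k}\ge-K(1+\|e_k\|^2)$, we have $\|e_k\|\to\infty$ and $r_{n_k}/\|e_k\|\to0$. We may assume that $e_k/\|e_k\|\to d$, and then $Gd=0$. With $\varphi(z)=\max\{c(x),q(y)\}$, convexity and (3.4) give, for large $k$,

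$$\varphi\Big(z^*+\frac{e_k}{\|e_k\|}\Big)\le\frac{\varphi(z_{n_k})_+}{\|e_k\|}\le\frac{Kr_{n_k}}{\|e_k\|}\to0.$$

Hence $z^*+d\in\Omega$, so $E(d)\ge2\varepsilon$. On the other hand,

$$0>\chi_{n_k}\ge E(e_k)-\|Fz^*\|\|e_k\|-\varepsilon\|e_k\|^2.$$

Dividing by $\|e_k\|^2$ gives $E(d)\le\varepsilon$, a contradiction.

**Step 2.** (i) implies (ii).

If (ii) fails, the maximum $t$ of $\beta_1\|x\|^2+\beta_2\|y\|^2$ on the unit sphere of $V$ is at least $1$. Let it be attained at $v$, and let $\Lambda'$ be defined as $\Lambda$, with $\beta_i/t$ in place of $\beta_i$. The quadratic form of $\Lambda'$ is nonnegative on $V$ and vanishes at $v$, so $\Lambda'v\perp V$.

Take $w$ in the relative interior of $\Omega$, and define $f_1,f_2$ by $Fz=\Lambda'(z-w)$. These mappings satisfy $(c_1)$. For all small $|s|$, the point $w+sv$ solves (1.3), so the solution is not unique. □

In particular, if such a problem has a unique solution, then arbitrary Lipschitzian mappings $f_1,f_2$ can be used. Neither finite dimensionality nor the Lipschitz continuity of the constraint functions can be dropped.

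**Example 3.6.** Let $H_1=H_2=\ell^2$, $H_3=\ell^2\times\ell^2$, $Ax=(x,0)$ and $By=\big(y,(y_j/j)_{j\ge1}\big)$, and let $c\equiv q\equiv-1$. Then $\Omega=\{0\}$, so the VIP has a unique solution for all $f_1,f_2$.

The vectors $(e_k,e_k)/\sqrt2$, formed from the standard basis, are a null sequence, and every null sequence satisfies $x_k-y_k\to0$. Hence $\kappa_1=\kappa_2=1$. By Theorem 3.2(ii), the iterates can be unbounded whenever $\beta_1+\beta_2\ge2$. This also shows that the approximate solutions in (1.4) cannot in general be replaced by exact ones.

**Example 3.7.** Let $H_1=H_2=H_3=\mathbb R$, $A=B=0$, $c(x)=e^{|x|}-1$ and $q(y)=|y|$, so that $\Omega=\{0\}$. Take $\alpha_n=1/(n+2)$, $f_1(x)=3x$, $f_2=0$ and $z_0=(2,0)$.

For $x_n>0$ we have $x_n-P_{C_n}x_n=1-e^{-x_n}<1$, and therefore $x_{n+1}\ge(1+2\alpha_n)x_n-1$. By induction, $x_n\ge n+2$. If the same set $C$ is described by $c(x)=|x|$, the iterates converge to $0$ by Theorem 3.5.
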